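\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{\bf Single-crossing on a tree and Arrow's theorem for preferences with money}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
We consider alternatives that consist of a project and an amount of money, the same for all voters, where money can compensate for any change of project. We prove that a set of quasi-linear preferences is a Condorcet domain if and only if it is single-crossing on a tree. We then study all Arrovian rules whose social orderings are continuous in money. On a connected domain, quasi-linear or not, such a rule has a dictator on every triple that carries a Condorcet cycle. Hence an anonymous rule exists there only if majority rule is transitive. Finally, a path-connected quasi-linear domain admits a nondictatorial rule of this kind if and only if part of it is a single-crossing tree attached to the rest at one preference. The quasi-linear results also hold for continuous monotone homothetic preferences over positive bundles of public goods.
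\end{quote}
\end{abstract}

\section{Introduction}

Majority voting can cycle, and Arrow's theorem shows that changing the rule does not help when all preferences are admissible. The usual remedy in political economy is the single-crossing property: voters are placed on a line so that every comparison of two alternatives splits them into a left and a right part \citep{Roberts,Grandmont,Rothstein,GS}.

\citet{CPS} pointed out that voters often differ in several respects, such as income and number of children, and replaced the line with a tree; see also \citet{Demange} and \citet{Kung}. The majority relation remains transitive. For an abstract finite set of alternatives, trees are only a special case. Every finite median graph comes from a Condorcet domain, and no tree other than a path comes from a maximal one \citep{PS}.

We ask which restrictions are \emph{necessary} in the economic models that motivate this theory, both for majority rule and for any other Arrovian rule. In these models an alternative includes an amount of money, such as a uniform transfer. We assume that everybody prefers more of it and that it can compensate for any other change. The answers then turn out to be expressed in terms of trees.

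The first part of the paper concerns majority rule. A domain of quasi-linear preferences is a Condorcet domain exactly when it is single-crossing on a tree (Theorem~\ref{trees}). If the valuations are analytic functions on a connected open set of policies, the tree is a line (Theorem~\ref{line}). With income effects there are Condorcet domains with several independent parameters, but even then the comparisons with any fixed status quo are single-crossing on a tree.

The second part contains the main results. They concern rules that satisfy the Pareto and independence conditions and produce orderings continuous in money. On a connected domain, one Condorcet cycle is enough to force a dictator on its three alternatives (Theorem~\ref{local}). So a connected domain admits an anonymous rule if and only if it is a Condorcet domain (Theorem~\ref{anon}). A path-connected quasi-linear domain admits a nondictatorial rule if and only if it has a \emph{branch}, that is, a single-crossing tree attached to the rest of the domain at one preference (Theorem~\ref{branches}).

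\citet{Kramer} showed how restrictive the conditions for transitive majorities are in several dimensions. A recent preprint \citep{Wealth} studies majority rule for wealth-based preferences, where the median voter may change from triple to triple. It appears to be the work closest to Section~3, and we have not made a full comparison with it. Arrow's theorem was extended to economic domains by \citet{KMS}, using triples on which preferences are unrestricted. \citet{Red91,Red93} showed that domains which escape it must be topologically small; see the survey by \citet{LW}. These results give sufficient conditions for dictatorship, whereas ours are necessary and sufficient and also decide the small domains. Exact criteria of a combinatorial kind are known for linear orders and binary evaluations \citep{KM,NP}. Finally, \citet{Maskin} and \citet{DM} proved that majority rule works wherever an anonymous and \emph{neutral} Arrovian rule does. Theorem~\ref{anon} removes neutrality in our setting.

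\section{Preliminaries}

Let $A$ be a nonempty set of projects, finite or infinite. The set of alternatives is $X=A\times\R$, where the second coordinate is money. For $x=(a,t)$ we write $x+s=(a,t+s)$. The set $\{a\}\times\R$ is the \emph{fibre} of $a$. The words \emph{near}, \emph{above} and \emph{below}, applied to alternatives, refer to changes of money within a fibre.

\begin{definition}\label{pref}
A \emph{preference} is a complete and transitive relation $p$ on $X$, written $\succeq_p$, such that
\begin{itemize}
\item[(a)] $x+s\succ_p x$ for all $x\in X$ and $s>0$;
\item[(b)] for all $x\in X$ and $b\in A$ there is a number $p(x,b)$ with $x\sim_p(b,p(x,b))$.
\end{itemize}
It is \emph{quasi-linear} if $x\succeq_p y$ implies $x+s\succeq_p y+s$ for all $s\in\R$. A \emph{domain} is a nonempty set of preferences.
\end{definition}

The indifference class $I_p(x)$ of $x$ has exactly one point in each fibre. For fixed $b$, the function $p(\cdot,b)$ represents $p$. On each fibre it is an increasing bijection onto $\R$, hence continuous. We will constantly use the consequence that finitely many strict comparisons survive small changes of money.

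A quasi-linear preference is represented by $v_p(a)+t$, where the \emph{valuation} $v_p$ is unique up to an additive constant. It is determined by any one of its indifference classes. We put $d_{ab}(p)=v_p(a)-v_p(b)$, so that $p((a,t),b)=t+d_{ab}(p)$.

The model also covers positive bundles of public goods. Let $A$ be the open unit simplex and identify $(a,t)$ with the bundle $e^ta$. Every continuous monotone ordering of bundles is then a preference, and it is quasi-linear exactly when it is homothetic.

For a domain $D$ let $D_{xy}=\{p\in D\mid x\succ_p y\}$ and $D_{xyz}=D_{xy}\cap D_{yz}$. The order $xyz$ \emph{occurs} if $D_{xyz}\neq\emptyset$. We give $D$ the topology generated by the sets $D_{xy}$, which is the weakest one making all maps $p\mapsto p(x,b)$ continuous. Connectedness always refers to this topology. For instance, utilities that depend continuously on a parameter from a path-connected set give a path-connected domain.

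\begin{definition}
A triple $(x,y,z)$ is \emph{cyclic} for $D$ if the orders $xyz$, $yzx$ and $zxy$ all occur. A domain without cyclic triples is a \emph{Condorcet domain}.
\end{definition}

The \emph{majority relation} of a profile with an odd number of voters has $x\succeq y$ when more than half of them do. It is complete, and it has $x\succ y$ exactly when more than half of the voters do. For three voters we denote it by $\med(p,q,r)$. A cyclic triple yields an intransitive majority relation. The next lemma, adapted from \citet[Lemma 2.1]{PS}, contains the converse.

\begin{lemma}\label{closure}
Every finite Condorcet domain $E$ lies in a finite Condorcet domain $M$ that contains the majority relation of each odd profile over $M$. If $E$ is quasi-linear, $M$ can be chosen quasi-linear.
\end{lemma}

\begin{proof}
Let $m$ be the majority relation of an odd profile $(p_i)$ over $E$. It satisfies (a) and (b), with $m(x,b)$ the median of the numbers $p_i(x,b)$. Suppose that $x\succeq_m y\succeq_m z\succ_m x$. Raising $x$ slightly, and then $y$ by a sufficiently small amount, makes all three comparisons strict. Any two majorities intersect, so the new triple is cyclic for $E$, a contradiction. Hence $m$ is a preference.

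For the same reason, any order $xyz$ that holds in $m$ holds for some voter. So $E\cup\{m\}$ is a Condorcet domain and we can repeat the step. In each relation obtained, the truth of $x\succeq y$ is a function of the set $\{p\in E\mid x\succeq_p y\}$. Thus only finitely many relations arise, and they inherit quasi-linearity.
\end{proof}

\begin{definition}
Let $N=\{1,\ldots,n\}$ with $n\ge2$. A \emph{continuous Arrovian rule} on $D$ assigns a preference $F(P)$ to each profile $P\in D^n$ so that
\begin{itemize}
\item (Pareto) $x\succ_{F(P)}y$ whenever $x\succ_{P_i}y$ for all $i$;
\item (Independence) the restriction of $F(P)$ to a pair of alternatives depends only on the restrictions of $P_1,\ldots,P_n$ to that pair.
\end{itemize}
Voter $i$ is a \emph{dictator on} $Y\subseteq X$ if $x\succ_{P_i}y$ implies $x\succ_{F(P)}y$ for all $x,y\in Y$ and all $P$. The rule is \emph{nondictatorial} if nobody is a dictator on $X$, and \emph{anonymous} if it is invariant under permutations of voters.
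\end{definition}

Given Pareto, a social ordering satisfies Definition~\ref{pref} exactly when its strict contour sets are open in each fibre. This explains the word ``continuous''. We never require $F(P)$ to lie in $D$ or to be quasi-linear.

\section{Condorcet domains with money}

\subsection{Trees of preferences}

Subprofiles do not inherit single-crossingness on a tree \citep{CPS}, so in extending the notion to domains we allow additional vertices.

\begin{definition}
A \emph{cut} of a tree is the empty set, the set of all vertices, or the vertex set of one of the two components left by deleting an edge. A domain $D$ is \emph{single-crossing on a tree} if each finite subset of $D$ lies in a finite set $M$ of preferences which is the vertex set of a tree having all sets $M_{xy}$ as cuts. If this is required only of the sets $M_{xy}$ and $M_{yx}$ with $x$ fixed, then $D$ is \emph{single-crossing on a tree at $x$}.
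\end{definition}

\begin{example}\label{classical}
For the valuations $v+\theta w$, $\theta\in\R$, each $d_{ab}$ is monotone in $\theta$. This domain is single-crossing on a line.
\end{example}

\begin{example}\label{star}
Suppose each voter has a stake in at most one project, so the valuations are $\lambda\mathbf 1_a$ with $a\in A$ and $\lambda\ge0$. They form a star with centre $0$ and one ray for each project. The function $d_{ab}$ increases along ray $a$, decreases along ray $b$ and vanishes elsewhere. Hence the domain is single-crossing on a tree.
\end{example}

Two subsets $H,G$ of a set $M$ \emph{cross} if $H\cap G$, $H\setminus G$, $G\setminus H$ and $M\setminus(H\cup G)$ are all nonempty. Two cuts of a tree never cross.

\begin{example}[Income effects]\label{income}
Let $A=[0,1]$. An increasing bijection $\varphi$ of $\R$ defines a preference whose indifference classes are the segments from $(0,t)$ to $(1,\varphi(t))$. These preferences form a Condorcet domain. Indeed, a cyclic triple must lie in three different fibres; let $y$ be its middle point. If $y$ is on or above the segment joining the other two, it is never ranked last, and otherwise it is never ranked first.

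Now let $\varphi(t)=\theta_1t$ for $t\ge0$ and $\varphi(t)=\theta_2t$ for $t\le0$, where $\theta_1,\theta_2>0$. Then $(0,1)\succ(1,1)$ means $\theta_1>1$, and $(1,-1)\succ(0,-1)$ means $\theta_2>1$. These sets cross, so this connected Condorcet domain is not single-crossing on a tree.
\end{example}

We need the following form of a theorem of \citet{Buneman}.

\begin{lemma}\label{buneman}
Let $\mathcal H$ be a family of subsets of a finite nonempty set $M$, closed under complements, in which no two members cross. Suppose that any $p,q,r\in M$ have a \emph{median}, that is, an element lying in every member of $\mathcal H$ that contains two of them. Then there is a tree on $M$ in which all members of $\mathcal H$ are cuts.
\end{lemma}

\begin{proof}
It suffices to make each nonempty member connected. We use induction on $|M|$, the case $|M|=1$ being trivial. If no member separates two distinct elements $p,q$, delete $p$, build a tree, and attach $p$ to $q$.

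Otherwise let $H$ be a minimal nonempty member. If some $G\in\mathcal H$ separated two elements of $H$, then, as $G$ and $H$ do not cross, $G$ or its complement would be a nonempty proper subset of $H$. So $H=\{p\}$. The set $M'=M\setminus\{p\}$ belongs to $\mathcal H$ and hence contains the medians of its triples. By induction it carries a tree.

Choose $q\in M'$ separated from $p$ by the fewest members. For $r\in M'$, a median $m$ of $p,q,r$ lies in $M'$, and each member separating $m$ from $p$ also separates $q$ from $p$. By the choice of $q$, no member separates $m$ from $q$, so $m=q$. Thus every member that contains $p$ and another element contains $q$. Attach $p$ to $q$.
\end{proof}

\subsection{All quasi-linear Condorcet domains come from trees}

\begin{theorem}\label{trees}
Every Condorcet domain is single-crossing on a tree at each $x\in X$. A domain of quasi-linear preferences is a Condorcet domain if and only if it is single-crossing on a tree.
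\end{theorem}

\begin{proof}
Take a finite subset of a Condorcet domain and enlarge it to $M$ by Lemma~\ref{closure}. Call $(p,q,r,s)\in M^4$ a \emph{square} if
\[
\{p(x,b),r(x,b)\}=\{q(x,b),s(x,b)\}\quad\text{for all }x\in X,\ b\in A.
\]
We claim that for every square and every $x$,
\begin{equation}\label{flat}
I_p(x)=I_q(x)\quad\text{or}\quad I_p(x)=I_s(x).
\end{equation}
Otherwise $p(x,b)\ne q(x,b)$ and $p(x,c)\ne s(x,c)$ for some $b,c$. The map $f\mapsto(f(x,b),f(x,c))$ then sends the square to the corners of a rectangle $[\beta_0,\beta_1]\times[\gamma_0,\gamma_1]$ with $\beta_0<\beta_1$ and $\gamma_0<\gamma_1$. Put $y=(b,\beta_0+\varepsilon)$ and $z=(c,\gamma_1-\varepsilon)$. For small $\varepsilon>0$, the preferences at the corners $(\beta_0,\gamma_1)$, $(\beta_1,\gamma_1)$ and $(\beta_0,\gamma_0)$ have the orders $yxz$, $xzy$ and $zyx$, respectively. This is a cyclic triple, which proves \eqref{flat}.

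Next suppose that two sets $H,G$ of the form $M_{xy}$ cross. Choose $p_0\in H\cap G$, $q_0\in H\setminus G$, $r_0\notin H\cup G$ and $s_0\in G\setminus H$, and put
\begin{align*}
q&=\med(p_0,q_0,r_0),& s&=\med(p_0,s_0,r_0),\\
p&=\med(q,p_0,s),& r&=\med(q,r_0,s).
\end{align*}
In each formula the outer arguments disagree about both $H$ and $G$. So $p,q,r,s$ lie in the same four parts as $p_0,q_0,r_0,s_0$. The numbers $q(x,b)$ and $s(x,b)$ always lie between $p_0(x,b)$ and $r_0(x,b)$. Hence one of $p(x,b)$, $r(x,b)$ is their maximum and the other is their minimum. Thus $(p,q,r,s)$ is a square.

Membership of a preference $f$ in $M_{xy}$ or $M_{yx}$ is determined by $I_f(x)$. So, by \eqref{flat}, no two of these sets with the same $x$ cross. If $M$ is quasi-linear, \eqref{flat} gives $p=q$ or $p=s$, so no two sets $M_{xy}$ cross at all. In both cases Lemma~\ref{buneman}, applied to these sets and their complements, gives the required tree.

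The converse is the argument of \citet{CPS}. For a cyclic triple, the subtrees $M_{xy}$, $M_{yz}$, $M_{zx}$ would meet pairwise. By the Helly property they would share a vertex, and that preference would be intransitive.
\end{proof}

\subsection{When the tree is a line}

Up to sign, all branching resembles Example~\ref{star}.

\begin{proposition}\label{tripod}
Let quasi-linear preferences $p_1,p_2,p_3$ form a Condorcet domain, and suppose that $r=\med(p_1,p_2,p_3)$ differs from each of them. Then the valuations can be normalized so that the functions $\Delta_i=v_{p_i}-v_r$ are nonzero on pairwise disjoint nonempty sets, and all their nonzero values have the same sign.
\end{proposition}

\begin{proof}
Let $\Delta=(\Delta_1,\Delta_2,\Delta_3)$. For all $a,b$, the three coordinates of $\Delta(a)-\Delta(b)$ have median zero. No $\Delta_i$ is constant, so there are $a,b$ distinguished by both $\Delta_1$ and $\Delta_2$. Adding constants, we get $\Delta(a)=(\alpha,0,0)$ and $\Delta(b)=(0,\beta,0)$ with $\alpha\beta\ne0$.

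Take $c$ with $\gamma=\Delta_3(c)\ne0$. Since $\Delta(c)$ shares a coordinate with each of $\Delta(a)$ and $\Delta(b)$, it is $(0,0,\gamma)$ or $(\alpha,\beta,\gamma)$. Subtracting $(\alpha,\beta,0)$ and interchanging $a,b$ reduces the second case to the first. By the median condition, $\alpha,\beta,\gamma$ then have the same sign.

Suppose a value $\xi$ of $\Delta$ has two nonzero coordinates, say $\xi_1$ and $\xi_2$. Comparison with $\Delta(c)$ gives $\xi_3=\gamma$ and $\xi_1\xi_2<0$. Comparison with $\Delta(a)$ and $\Delta(b)$ then gives $\xi_1=\alpha$ and $\xi_2=\beta$, a contradiction. So every value lies on a coordinate axis. Comparison with our point on another axis determines its sign.
\end{proof}

\begin{theorem}\label{line}
Let $A$ be a connected open subset of $\R^k$, and let $D$ be a quasi-linear domain with real-analytic valuations. Then $D$ is a Condorcet domain if and only if every finite subset of $D$ is single-crossing on a line.
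\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{trees}. For necessity, place a finite set $E\subseteq D$ in a tree given by that theorem. If $E$ does not lie on a path, the subtree it spans has three leaves $p_1,p_2,p_3\in E$. Their majority relation $r$ is the vertex common to the three paths joining them, so Proposition~\ref{tripod} applies. The valuation $v_r$ is continuous, because $v_r(a)-v_r(b)$ is a median of three continuous functions of $a$. Hence $v_{p_2}-v_{p_3}=\Delta_2-\Delta_3$ vanishes on the nonempty open set where $\Delta_1\ne0$. By analyticity $\Delta_2=\Delta_3$, contrary to the proposition.
\end{proof}

\section{Arrovian aspects of single-crossingness}

\subsection{Every Condorcet cycle produces a dictator}

We now turn from majority rule to arbitrary rules. Quasi-linearity is not assumed in this subsection.

\begin{theorem}\label{local}
Let $F$ be a continuous Arrovian rule on a connected domain $D$. For every cyclic triple there is a voter who is a dictator on that triple and on all triples near it.
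\end{theorem}

Fix such $D$ and $F$. A pair $x,y$ is \emph{contested} if $D_{xy}$ and $D_{yx}$ are nonempty. All pairs in a cyclic triple are contested, so a dictator on it is unique. A coalition $S\subseteq N$ is \emph{decisive for $xy$} if society has $x\succ y$ whenever all members of $S$ do.

\begin{lemma}\label{decisive}
Let $x,y$ be contested. Suppose that in a profile $P$ the voters in $S$ have $x\succ y$ and all others have $y\succ x$.
\begin{itemize}
\item[(a)] If $x\succeq_{F(P)}y$, then $S$ is decisive for $x'y$ for every $x'$ above $x$.
\item[(b)] If $x\succ_{F(P)}y$, then $S$ is decisive for $xy$ and for all pairs near it.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $x=(a,t)$ and $x'=(a,t')$. The function $p\mapsto p(y,a)$ takes values on both sides of $t$. By connectedness it takes a value in $(t,t')$, so some $p^*\in D$ has the order $x'yx$. Let $Q$ be a profile in which all of $S$ have $x'\succ y$. Give the members of $S$ a preference from $D_{xy}$, and give $p^*$ to the other voters who have $x'\succ y$. The new profile agrees with $P$ on $\{x,y\}$, so society has $x'\succ x\succeq y$ there. It agrees with $Q$ on $\{x',y\}$, so $x'\succ_{F(Q)}y$.

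(b) For $x',y'$ near $x,y$ and small $\varepsilon>0$, the hypotheses of (a) hold for the pair $x'-\varepsilon,y'$.
\end{proof}

In particular, a coalition decisive for a contested pair is decisive for all nearby pairs. Call a contested pair \emph{regular} if society is never indifferent on it unless some voter is. Fix $y$ and a fibre. By (a), each $S$ produces a social tie for at most one $x$ in that fibre contested with $y$. So all but finitely many of these pairs are regular.

\begin{lemma}\label{five}
Arbitrarily near any cyclic triple there is a cyclic triple on which at least five strict orders occur.
\end{lemma}

\begin{proof}
Suppose some open neighbourhood consists of cyclic triples with at most four orders. Choose $(x,y,z)$ in it with the largest number of orders. No $p\in D$ is indifferent among all three alternatives. Otherwise a small change of money would give $p$ any strict order we like, while preserving those that already occur.

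After a cyclic renaming, neither $yxz$ nor $xzy$ occurs. It follows that
\[
D_{xz}=\{p\in D\mid x\succeq_p y\succeq_p z\}.
\]
This set is open, closed, nonempty and different from $D$, contrary to connectedness.
\end{proof}

The next lemma is the heart of the matter. Steps 1 and 3 follow the classical argument of \citet{Arrow}. Step 2 uses money and connectedness in place of the missing sixth order.

\begin{lemma}\label{core}
Suppose that $xyz$, $yzx$, $zxy$, $yxz$ and $zyx$ occur and that the pair $x,y$ is regular. Then some voter is a dictator on $\{x,y,z\}$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the family of coalitions decisive for $xy$.

\emph{Step 1: every $S\in\mathcal W$ is decisive for all six ordered pairs, and any three members of $\mathcal W$ intersect.} In each row below, the known decisiveness, Pareto and transitivity determine the social ranking of the last pair, and Lemma~\ref{decisive}(b) applies.
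\[
\begin{array}{c|c|c|c}
\text{decisive for}&\text{order of }S&\text{order of }N\setminus S&\text{hence decisive for}\\ \hline
xy&xyz&yzx&xz\\
xy&zxy&yzx&zy\\
xz&yxz&zyx&yz\\
zy&zyx&yxz&zx\\
yz&yzx&zxy&yx
\end{array}
\]
Suppose $S_1,S_2,S_3\in\mathcal W$ have empty intersection. Give the order $xyz$ to $S_1\cap S_2$, the order $zxy$ to $S_1\setminus S_2$, and $yzx$ to everybody else. Then $S_1$, $S_2$ and $S_3$ enforce $x\succ y$, $y\succ z$ and $z\succ x$, a contradiction.

\emph{Step 2: for every $S$, either $S$ or $S'=N\setminus S$ lies in $\mathcal W$.} Suppose not. Both coalitions are nonempty, since $N\in\mathcal W$. By regularity and Lemma~\ref{decisive}(b), both are decisive for $yx$ and for all nearby pairs. Write $(p,q)$ for the profile in which $S$ has $p$ and $S'$ has $q$. Fix $p^-\in D_{zxy}$ and $p^+\in D_{xyz}$, and let $g=F(p^-,p^+)$. By Pareto, $x\succ_g y$. So the fibre of $z$ contains a nonempty open interval $J$ with
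\[
x\succ_g w\succ_g y\quad\text{for all }w\in J.
\]
Shrinking $J$, we may assume that it lies entirely below or entirely above $z$.

Suppose it lies below $z$. Fix $q^+\in D_{yxz}$. Choose $x'$ above $x$ and so close to it that $y\succ_{q^+}x'$ and $S'$ is decisive for $yx'$. Both $p^+$ and $q^+$ prefer $x$ and $y$ to every $w\in J$. On the other hand, $w\succ_{p^-}y$ for every $w\in J$, since otherwise Pareto would fail for $y$ and a lower point of $J$. By Lemma~\ref{decisive}(b), $S$ is decisive for $wy$. We deduce two facts about each $w\in J$.
\begin{itemize}
\item[(i)] No $q\in D$ has the order $x'wy$. Otherwise, at $(q,q^+)$, the coalition $S'$ enforces $y\succ x'$, Pareto gives $x'\succ w$, and $S$ enforces $w\succ y$. In particular, $p^-$ has $w\succeq x'\succ x$.
\item[(ii)] No $q\in D$ has the order $wyx$. Otherwise $(q,q^+)$ agrees with $(p^-,p^+)$ on $\{x,w\}$ and on $\{w,y\}$. So society has $x\succ w\succ y$, although everybody prefers $y$ to $x$.
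\end{itemize}
Fix $w_0\in J$. Since $p^-$ and $p^+$ rank $w_0,y$ in opposite ways, connectedness gives $q\in D$ with $w_0\sim_q y$. Take $w\in J$ slightly above $w_0$. If $x'\succ_q y$, then $q$ violates (i). If $y\succeq_q x'$, then $q$ violates (ii).

If $J$ lies above $z$, reverse all individual and social preferences and the sign of money. Then interchange the names $x,y$, the names $S,S'$, and the names $p^-,p^+$. This preserves the five orders and the decisiveness of both coalitions for $yx$, and it puts $J$ below $z$. So this case is impossible too.

\emph{Step 3.} Take a minimal $S\in\mathcal W$. It is nonempty by Step 1; let $i\in S$. If $\{i\}\notin\mathcal W$, then by Step 2 the complements of $\{i\}$ and of $S\setminus\{i\}$ lie in $\mathcal W$. Together with $S$ they have empty intersection, contrary to Step 1. So $\{i\}\in\mathcal W$, and $i$ is a dictator on the triple.
\end{proof}

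\begin{proof}[Proof of Theorem~\ref{local}]
Choose a product $U$ of three open intervals around the given alternatives on which the same three preferences witness the cycle. Call a triple in $U$ \emph{good} if it has a dictator. Good triples are dense in $U$: apply Lemma~\ref{five}, rename cyclically, make the relevant pair regular by a small change, and apply Lemma~\ref{core}.

Let $(x_1,y_1,z_1)\in U$, and let $k$ be the dictator of a good triple $(x_0,y_0,z_0)$ with $x_0$ below $x_1$ and $y_0$ above $y_1$. Give $k$ a preference that ranks the first alternative over the second throughout $U$, and give the others one that does the opposite. Society has $x_1\succ x_0\succ y_0\succ y_1$. By Lemma~\ref{decisive}(b), $\{k\}$ is decisive for $x_1y_1$. If $(x_1,y_1,z_1)$ is itself good, its dictator must be $k$.

One choice of $(x_0,y_0,z_0)$ can serve any two good triples, so all good triples have the same dictator $k$. The preceding argument makes $\{k\}$ decisive for $x_1y_1$ for every triple in $U$. It applies equally to the other five ordered pairs.
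\end{proof}

\begin{theorem}\label{anon}
For a connected domain $D$ and any $n\ge2$, the following are equivalent:
\begin{itemize}
\item[(a)] $D$ admits an anonymous continuous Arrovian rule for $n$ voters;
\item[(b)] $D$ is a Condorcet domain;
\item[(c)] $D$ is single-crossing on a tree at every $x\in X$.
\end{itemize}
If $D$ is also quasi-linear, they hold if and only if $D$ is single-crossing on a tree.
\end{theorem}

\begin{proof}
An anonymous rule has no dictator on a contested pair, so (a) implies (b) by Theorem~\ref{local}. Given (b), use majority rule, adding one fixed preference from $D$ to the profile if $n$ is even. By Lemma~\ref{closure} this gives (a). Theorem~\ref{trees} shows that (b) implies (c), and gives the last assertion. If (b) fails, then by Lemma~\ref{five} the orders $xyz$, $yzx$, $zxy$ and $yxz$ occur on some triple. So $D_{xy}$ and $D_{xz}$ cross, and (c) fails.
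\end{proof}

Connectedness cannot be dropped from Theorems~\ref{local} and~\ref{anon}.

\begin{example}
Let $A=\{a,b,c\}$, and take the valuations $(0,0,0)$, $(1,0,0)$ and $(1,1,0)$. They form a Condorcet cycle on $(a,0)$, $(b,1/3)$, $(c,2/3)$. Nevertheless, averaging the valuations is an anonymous continuous Arrovian rule. Independence holds because each of $d_{ab},d_{ac},d_{bc}$ takes only two values. So, for any pair of alternatives, either the three preferences agree or a voter's ranking reveals her value of the relevant difference.
\end{example}

\subsection{Nondictatorial quasi-linear domains have branches}

In this subsection all domains are quasi-linear. We say that $r$ is \emph{between} $p$ and $q$ if $\med(p,q,r)=r$. Equivalently, $d_{ab}(r)\ge\min\{d_{ab}(p),d_{ab}(q)\}$ for all ordered pairs $a,b$.

\begin{definition}
A nonempty set $B\subset D$ is a \emph{branch} of $D$ with \emph{root} $r\in D\setminus B$ if $B\cup\{r\}$ is single-crossing on a tree and $r$ is between every $p\in B$ and every $q\in D\setminus B$.
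\end{definition}

\begin{theorem}\label{branches}
Let $D$ be a path-connected domain of at least two quasi-linear preferences, and let $n\ge2$. Then $D$ admits a nondictatorial continuous Arrovian rule if and only if it has a branch. Moreover, if $D$ is not single-crossing on a tree, then for every continuous Arrovian rule $F$ there is a voter $i$ such that $F(P)=P_i$ whenever $P_i$ lies in no branch.
\end{theorem}

We need two lemmas about a continuous Arrovian rule $F$ on such a domain. When a voter $i$ and the preferences of the others are fixed, we write $g(p)$ for the social preference that results when $i$ has preference $p$.

\begin{lemma}\label{constant}
For all $x$ and $b$, the function $p\mapsto g(p)(x,b)$ is continuous. It is constant in a neighbourhood of any $p$ with $I_{g(p)}(x)\ne I_p(x)$.
\end{lemma}

\begin{proof}
If $p$ ranks a pair strictly, then by Independence the social ranking of that pair is constant in a neighbourhood of $p$. Let $w$ be the point of $I=I_{g(p)}(x)$ in the fibre of $b$. There are points just above and just below $w$ that $p$ does not find indifferent to $x$. Applying the observation to them gives continuity.

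If $I\ne I_p(x)$, choose $y\in I$ with $y\not\sim_p x$. Then $p$ is strict on $\{x,w\}$, or else it is strict on both $\{x,y\}$ and $\{y,w\}$. In either case society remains indifferent between $x$ and $w$ in a neighbourhood of $p$.
\end{proof}

Call $k\in D$ \emph{sovereign} for voter $i$ if $F(P)=k$ whenever $P_i=k$.

\begin{lemma}\label{sovereign}
Let $((a,0),(b,s),z)$ be a cyclic triple with dictator $i$. Let $C\subseteq D$ be a connected set on which $d_{ab}$ takes values on both sides of $s$. Then for every $s'$ in an open interval around $s$, some $k\in C$ with $d_{ab}(k)=s'$ is sovereign for $i$.
\end{lemma}

\begin{proof}
Choose an open interval $L\subseteq d_{ab}(C)$ around $s$ such that $((a,0),(b,s'),z)$ is cyclic for $s'\in L$. By quasi-linearity, so is $((a,t),(b,s'+t),z+t)$ for every $t$. By Theorem~\ref{local} its dictator is locally constant on $L\times\R$, and hence is always $i$. Whatever the preferences of the others, it follows that
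\begin{equation}\label{follow}
g(p)((a,t),b)=t+d_{ab}(p)\quad\text{whenever }d_{ab}(p)\in L.
\end{equation}
For $s'\in L$, the set $\{p\in C\mid d_{ab}(p)=s'\}$ is a nonempty proper closed subset of $C$. So it contains a point $k$ that is not interior to it. The function in \eqref{follow} is not constant in any neighbourhood of $k$. By Lemma~\ref{constant}, the preferences $g(k)$ and $k$ have the same indifference class through $(a,t)$ for every $t$. Thus $g(k)=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{branches}]
Given a branch $B$ with root $r$, define
\[
F(P)=\begin{cases}\med(P_1,P_2,r)&\text{if }P_1\in B,\\ P_1&\text{otherwise.}\end{cases}
\]
The median is a preference by Theorem~\ref{trees} and Lemma~\ref{closure} if $P_2\in B$, and it equals $r$ if $P_2\notin B$. Pareto is clear. To check Independence, fix $x,y$ and let $\sigma(p)$ be $1$, $0$ or $-1$ according as $x\succ_p y$, $x\sim_p y$ or $y\succ_p x$. If $\sigma(P_1)=\sigma(r)$, both formulas give that ranking. By betweenness, each of the sets $\{p\mid\sigma(p)>\sigma(r)\}$ and $\{p\mid\sigma(p)<\sigma(r)\}$ lies inside $B$ or outside $B$. So in the remaining cases $\sigma(P_1)$ determines which formula applies, and Independence follows.

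Take $p\in B$. The outcome is $r$ both at $(p,r,\ldots,r)$ and at $(r,p,\ldots,p)$. As $p$ and $r$ rank some pair in opposite ways, $F$ is nondictatorial.

If $D$ is single-crossing on a tree, then $D\setminus\{r\}$ is a branch for any $r\in D$. It remains to prove the last assertion of the theorem, which also gives necessity in the other case. So let $D$ not be single-crossing on a tree, and let $F$ be any continuous Arrovian rule.

By Theorem~\ref{trees} there is a cyclic triple. Any cyclic triple can be shifted to the form in Lemma~\ref{sovereign}, and the dictator of the shifted triple has infinitely many sovereign preferences. Two different voters cannot both have this property, since they could hold different sovereign preferences at once. So the dictator is always the same, say voter $1$. Let $K\ne\emptyset$ be her set of sovereign preferences.

Suppose $F(P)\ne P_1$. We construct a branch containing $P_1$. Fix $P_2,\ldots,P_n$, and choose $x$ so that $P_1$ belongs to
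\[
U=\{p\in D\mid I_{g(p)}(x)\ne I_p(x)\}.
\]
This set is disjoint from $K$, and it is open by Lemma~\ref{constant}. Let $B$ be the path component of $U$ containing $P_1$. By the same lemma, $I_{g(p)}(x)$ is one and the same set $I$ for all $p\in B$.

\emph{The root.} A path from $B$ to $D\setminus B$ must leave $U$. Let $r$ be its first point outside $U$. By continuity, $I_r(x)=I_{g(r)}(x)=I$. A quasi-linear preference is determined by one indifference class, so $r$ does not depend on the path. Such paths exist because $K\ne\emptyset$. Thus $B\cup\{r\}$ is path-connected, and every path from $B$ to $D\setminus B$ passes through $r$.

\emph{The tree.} If $B\cup\{r\}$ had a cyclic triple, then by Lemma~\ref{sovereign} it would contain infinitely many members of $K$. Since $B\cap K=\emptyset$, it has none. By Theorem~\ref{trees} it is single-crossing on a tree.

\emph{Betweenness.} Suppose that $d=d_{ab}$ satisfies $d(p),d(q)>d(r)$ for some $p\in B$ and $q\in D\setminus B$. Let $x_a,x_b$ be the points of $I$ in the fibres of $a,b$. A preference $f\in D$ has $x_a\succ x_b$ exactly when $d(f)>d(r)$. Since $g(p)$ is indifferent between these points, so is $g(f)$ for each such $f$, by Independence. Therefore
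\begin{equation}\label{bound}
d(k)\le d(r)\quad\text{for all }k\in K.
\end{equation}

There is a path from $r$ to $p$ inside $B\cup\{r\}$. There is also one from $r$ to $q$ avoiding $B$: follow any path from $q$ to $r$ until it first reaches $r$, and reverse it. Fix $s$ with $d(r)<s<\min\{d(p),d(q)\}$, and stop each path when $d$ first equals $s$. The two endpoints differ, since exactly one of them lies in $B$. So we can name them $f,h$ and choose $c\in A$ with $d_{ac}(f)<d_{ac}(h)$.

On the combined path from $f$ to $h$, choose $m$ with $e=d_{ac}(m)$ strictly between these two numbers. It is not an endpoint, so $d(m)<s$. For small $\varepsilon>0$ put
\[
u=(a,0),\qquad y=(b,s-\varepsilon),\qquad z=(c,e+\varepsilon).
\]
Then $h$, $m$ and $f$ have the orders $uyz$, $yzu$ and $zuy$, respectively. Lemma~\ref{sovereign} gives $k\in K$ with $d(k)=s-\varepsilon>d(r)$, contrary to \eqref{bound}. Hence $B$ is a branch with root $r$.
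\end{proof}

\begin{example}
Let $A=\{a,b,c\}$. Let $D$ consist of the valuations with $v(a)\le v(b)$ and $v(a)\le v(c)$, together with the ray $B=\{\lambda\mathbf 1_a\mid\lambda>0\}$. Then $B$ is a branch with root $0$. Since $D$ contains an open set of valuations, it has a cyclic triple. So $D$ admits a nondictatorial continuous Arrovian rule but no anonymous one.
\end{example}

\begin{example}[Linear preferences]
Let $\Theta$ be a path-connected subset of the unit simplex in $\R^\ell$ with at least two points, and consider the utilities $\theta\cdot x$ on $\R^\ell$ for $\theta\in\Theta$. After taking logarithms these include Cobb--Douglas preferences. They are quasi-linear, with $A=\{x\mid\sum_jx_j=0\}$ and money measured along $(1,\ldots,1)$. By linear separation, betweenness means lying on the segment between two parameters. By Theorem~\ref{line}, a branch and its root are collinear, and betweenness puts the rest of $\Theta$ on the same line. In view of Example~\ref{classical}, a nondictatorial continuous Arrovian rule exists if and only if $\Theta$ lies on a straight line.

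In particular, every such rule is dictatorial for the discounted sums $x_1+\delta x_2+\delta^2x_3$, with $\delta$ in any nondegenerate subinterval of $(0,1)$; compare the intransitivity results of \citet{JY}. This domain has no unrestricted triple. Realizing all thirteen weak orders would require nine roots of the three pairwise utility differences, which have degree at most two in $\delta$.
\end{example}

\section{Conclusion}

Single-crossingness on a tree was introduced as a sufficient condition for transitive majorities. For quasi-linear preferences it is also necessary. On connected quasi-linear domains it characterizes the existence of an anonymous continuous Arrovian rule, and on path-connected ones a dictator can be avoided exactly when the domain has a branch. With income effects, anonymous aggregation on a connected domain is characterized by a tree at each status quo. We have not found the corresponding criterion for nondictatorial rules with income effects, and our results do not cover transfers that differ between voters.

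\end{document}
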